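# Bayesian Multi-Agent Contract Design: How to Turn an Approximate Oracle into a Menu by Adjusting Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hidden-action problems in which several privately informed agents produce individual outcomes, the principal's rewards lie in $[0,1]$, and the support of the type distribution is listed explicitly. Castiglioni, Marchesi and Gatti proved that an $\alpha$-approximate separation oracle suffices to compute a dominant-strategy incentive compatible (DSIC) menu of randomized contracts with utility at least $\alpha R_\Gamma-P_\Gamma-\rho$. Here $R_\Gamma$ and $P_\Gamma$ are the expected reward and payment of any DSIC menu $\Gamma$, and the time is polynomial in the instance size and $1/\rho$. Their proof runs a modified ellipsoid method, inside a binary search, on the dual of an exponentially large linear program.

We give a short proof of the same theorem. The oracle chooses actions, a polynomial-size linear program chooses incentives, and prices move in proportion to their disagreement. The analysis of this process is the expansion of one square. We also give short constructions of their two oracles for nondecreasing rewards. The first is exact, for IR-supermodular rewards under first-order stochastic dominance and exact evaluation of expected rewards. The second is randomized and has $\alpha=1-1/e$, for DR-submodular rewards when the zero vector is an outcome.

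## 1 Introduction

A principal who cannot observe effort must pay for results. If each agent produces a separate result, each can be paid for that result alone. The principal's problem still does not split by agent, because the reward depends on all the results together. If agents also hold private information, the principal must make them willing to report it.

Castiglioni, Marchesi and Gatti [2023a], henceforth CMG, introduced this model. Their main theorem (Theorem 8; we use the arXiv numbering) reduces the Bayesian problem to one without incentives: given a price for every action, find a tuple of actions that approximately maximizes reward minus price. This paper gives a simpler proof of that theorem.

### 1.1 Original Contributions

Section 2 sets up the model, with rewards in $[0,1]$ and an explicitly listed type distribution. In Section 3 we split a menu into two parts. The incentives depend only on what each agent is offered separately, and they are described by a polynomial-size linear system. The reward depends only on the joint distribution of actions. The two parts form a menu whenever their marginals agree, and a disagreement can be repaired at a cost bounded by its $\ell_1$ norm.

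In Section 4 we put prices on the disagreement and adjust them for a fixed number of rounds. A telescoping sum shows that the averaged solution earns enough to pay for its own repair. Given the oracle of CMG, this proves their theorem with the same guarantee against every DSIC menu.

The proof needs no exponential linear program, duality theorem, binary search, or ellipsoid method with inexact separation. Its only outside tool is polynomial-time linear programming. It retains two ideas from CMG: linearizing the payments, and mixing in a little of a menu that uses every inducible action.

In Section 5 we construct the two oracles under the assumptions listed in the abstract, all of which CMG also make. This recovers their algorithms for both reward classes, with and without private types. We do not treat their hardness results.

### 1.2 Related Works

**Works on Bayesian Contract Design.** Menus of randomized contracts are due to Castiglioni et al. [2023b], who treat one agent. Gan et al. [2022] simplify that case through explicit convex programs, using the change of variables that appears in Section 3. Cacciamani et al. [2024] allow many agents and externalities, but their programs list all action tuples. They avoid division by zero by capping payments, which serves the same purpose as our floor on probabilities. Bollini et al. [2026] study a different multi-agent model, based on task assignment. We know of no earlier proof of the theorem considered here other than that of CMG.

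**Works on Iterative Methods with Oracles.** Our iteration is the classical dual subgradient method with primal averaging (see Nedić and Ozdaglar [2009]), and the telescoping argument is the standard one for gradient methods [Zinkevich, 2003]. The closest precedent in mechanism design is Bhalgat et al. [2013], who replace ellipsoid arguments for Bayesian auctions by multiplicative weights. Kraft et al. [2014] and Elbassioni et al. [2014] remove the ellipsoid method from convex decomposition. Meeting marginal constraints approximately and then rounding is standard in multimarginal optimal transport [Lin et al., 2022; Altschuler and Boix-Adserà, 2023]. Augustino et al. [2026] also let a penalty on marginal error pay for the rounding. Our contribution is to show that these devices suffice for the theorem of CMG.

**Works on Submodular Optimization.** Like CMG, we reduce the supermodular oracle to submodular minimization. For the submodular oracle, CMG invoke Sviridenko et al. [2017], who optimize a submodular plus a linear function. We prove the case we need directly. The method is the non-oblivious local search of Filmus and Ward [2014] and Sviridenko et al., with the potential in the integral form of Zhang et al. [2022].

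## 2 The Bayesian Principal–Multi–Agent Problem

An instance $I$ has a set $N$ of $n$ agents, a finite set $\Theta$ of types, a set $\Omega$ of $m$ outcomes, and a set $A$ of $\ell$ actions. When agent $i$ of type $\tau$ takes action $a$, the agent pays a cost $c_{i,\tau,a}\in[0,1]$ and draws an outcome from $F_{i,\tau,a}\in\Delta_\Omega$, independently of the others. Some action costs zero for all agents and types.

The type tuple $\theta\in\Theta^n$ has a possibly correlated distribution $\lambda$, whose support $T$ is listed in the input. Each tuple of outcomes gives the principal a reward in $[0,1]$. We write $R_{\theta,\mathbf a}$ for the expected reward under types $\theta$ and actions $\mathbf a\in A^n$. Input numbers are rational, and $|I|$ is the input length.

### 2.1 Contracts and Menus

A *payment scheme* is a vector $p\in\mathbb R^m_+$. A *best response* to $p$ of agent $i$ of type $\tau$ is an action $a$ maximizing $F_{i,\tau,a}\cdot p-c_{i,\tau,a}$. Let $A_{i,\tau}$ be the set of *inducible* actions, those that are a best response to some scheme, and let $A_\theta=\prod_i A_{i,\theta_i}$.

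A *menu* $\Gamma$ assigns to each reported tuple $\theta\in\Theta^n$ a distribution $\gamma^\theta$ over contracts. A contract gives each agent $i$ a scheme $p_i$ and recommends a best response $a_i$ of type $\theta_i$. The menu is *DSIC* if, for all $i$ and all $\theta,\theta'\in\Theta^n$ with $\theta_{-i}=\theta'_{-i}$,

$$
\mathbb E_{\gamma^\theta}\big[F_{i,\theta_i,a_i}\cdot p_i-c_{i,\theta_i,a_i}\big]\;\ge\;\mathbb E_{\gamma^{\theta'}}\Big[\max_{b\in A}\big(F_{i,\theta_i,b}\cdot p_i-c_{i,\theta_i,b}\big)\Big].\tag{1}
$$

We write $R_\Gamma$ and $P_\Gamma$ for the expected reward and total payment when agents report truthfully and follow the recommendations. The principal's utility is $R_\Gamma-P_\Gamma$. To *compute* a menu means to list $\gamma^\theta$ for $\theta\in T$ and to give a polynomial-time sampling rule for all other reports.

**Remark 1 (On the benchmark).** As in CMG (Section 6.1), we compare against DSIC menus. Their formal program imposes (1) only for $\theta\in T$. Our proof uses (1) for the benchmark only when $\theta,\theta'\in T$, so it covers every feasible solution of that program. The menu we output satisfies (1) everywhere.

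### 2.2 The Oracle

Given prices $w=(w_{i,a})$ of either sign, let $w(\mathbf a)=\sum_i w_{i,a_i}$. The following is Definition 9 of CMG.

**Definition 1 (Approximate separation oracle).** Let $\alpha\in(0,1]$. Given $I$, a tuple $\theta\in T$, prices $w$ and an error $\epsilon>0$, the oracle $\mathcal O_\alpha$ returns $\mathbf a\in A_\theta$ such that

$$
\lambda_\theta R_{\theta,\mathbf a}-w(\mathbf a)\;\ge\;\alpha\lambda_\theta R_{\theta,\mathbf b}-w(\mathbf b)-\epsilon\qquad\forall\,\mathbf b\in A_\theta.\tag{2}
$$

It runs in time polynomial in the length of its input, $\|w\|_\infty$ and $1/\epsilon$.

## 3 Reducing Menus to Marginals

Let $J=\{(\theta,i,a):\theta\in T,\ i\in N,\ a\in A_{i,\theta_i}\}$ and $D=|J|\le n\ell|T|$. Fix a rational accuracy $\epsilon\in(0,1]$.

A *plan* $t=(t_\theta)_{\theta\in T}$ consists of a distribution $t_\theta$ on $A_\theta$ for each $\theta\in T$. Algorithms store only its nonzero entries. Its marginals $x(t)\in[0,1]^J$ and its reward are the linear functions

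$$
x(t)_{\theta,i,a}=\Pr_{\mathbf a\sim t_\theta}[a_i=a],\qquad R(t)=\sum_{\theta\in T}\lambda_\theta\,\mathbb E_{\mathbf a\sim t_\theta}[R_{\theta,\mathbf a}].
$$

Inducibility is a linear feasibility problem. So we can compute $J$ and, for each $j=(\theta,i,a)\in J$, a scheme $p^j$ to which $a$ is a best response of agent $i$ of type $\theta_i$. Let $B$ be the largest entry of these schemes and put $\delta=\epsilon/(1+B)$. This number may be exponentially small, but its encoding length is polynomial.

**Definition 2 (Incentive polyhedron).** Let $Q$ be the set of pairs $(\xi,y)$, with $\xi_j\ge\delta/D$ and $y_j\in\mathbb R^m_+$ for $j\in J$, such that $\sum_a\xi_{\theta,i,a}=1$ for all $\theta\in T$ and $i\in N$, and

$$
\sum_{a\in A_{i,\theta_i}}\big(F_{i,\theta_i,a}\cdot y_{\theta,i,a}-c_{i,\theta_i,a}\,\xi_{\theta,i,a}\big)\;\ge\sum_{a\in A_{i,\theta'_i}}\max_{b\in A}\big(F_{i,\theta_i,b}\cdot y_{\theta',i,a}-c_{i,\theta_i,b}\,\xi_{\theta',i,a}\big)\tag{3}
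$$

for all $i$ and all $\theta,\theta'\in T$ with $\theta_{-i}=\theta'_{-i}$, including $\theta'=\theta$. The payment of such a pair is

$$
P(y)=\sum_{(\theta,i,a)\in J}\lambda_\theta\,F_{i,\theta_i,a}\cdot y_{\theta,i,a}.
$$

Intuitively, $\xi_j$ is the probability of a recommendation and $y_j/\xi_j$ is the scheme that accompanies it. The set $Q$ is convex. The first two lemmas show that, up to $\epsilon$, choosing a DSIC menu amounts to choosing a point of $Q$ and a plan with the same marginals.

**Lemma 1.** *For every DSIC menu $\Gamma$ and $\alpha\in(0,1]$, there are $(\xi,y)\in Q$ and a plan $t$ such that $x(t)=\xi$ and $\alpha R(t)-P(y)\ge\alpha R_\Gamma-P_\Gamma-\epsilon$.*

**Lemma 2.** *Given $(\xi,y)\in Q$ and a plan $t$ with $x(t)=\xi$, one can compute in polynomial time a DSIC menu with utility $R(t)-P(y)$.*

If the marginals differ, we change only the plan, so the incentives remain exact.

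**Lemma 3.** *Given $(\xi,y)\in Q$ and any plan $t$, one can compute in polynomial time a plan $t'$ such that $x(t')=\xi$ and $R(t')\ge R(t)-\|x(t)-\xi\|_1$.*

The proofs are in Appendix A.

## 4 Approximation Algorithm

We keep one price for each element of $J$. At the current prices, the oracle buys actions and a linear program over $Q$ sells them. Each price then moves in proportion to the excess demand.

> **Algorithm 1.** *Input:* an instance $I$, an error $\rho>0$, and an oracle $\mathcal O_\alpha$.
>
> 1. Set $\epsilon=1/\lceil3/\rho\rceil$, $\eta=\epsilon/D$, $K=1/\eta^2$ and $w^1=0\in\mathbb R^J$.
> 2. For $k=1,\dots,K$:
>    - (a) For each $\theta\in T$, call $\mathcal O_\alpha$ with prices $(w^k_{\theta,i,a})_{i,a}$ and error $\epsilon/|T|$. Let $t^k_\theta$ be the point mass on its answer.
>    - (b) Find $(\xi^k,y^k)\in Q$ maximizing $\langle w^k,\xi\rangle-P(y)$.
>    - (c) Set $d^k=x(t^k)-\xi^k$ and $w^{k+1}=w^k+\eta d^k$.
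> 3. Let $\bar t,\bar\xi,\bar y$ be the averages over the $K$ rounds. Use Lemma 3 to turn $\bar t$ into a plan $t'$ with marginals $\bar\xi$. Return the menu that Lemma 2 builds from $(\bar\xi,\bar y)$ and $t'$.

**Theorem 1** (CMG, Theorem 8). *Let $I$ be an instance as in Section 2, let $\rho>0$, and let $\mathcal O_\alpha$ be an oracle as in Definition 1. Algorithm 1 runs in time polynomial in $|I|$ and $1/\rho$. It returns a DSIC menu whose utility is at least $\alpha R_\Gamma-P_\Gamma-\rho$ for every DSIC menu $\Gamma$.*

The proof, in Appendix B, has two steps. Up to small errors, round $k$ exceeds the benchmark by $\langle w^k,d^k\rangle$. The average of these terms is at least the cost of the repair, less $\epsilon$.

## 5 Oracles for IR-supermodular and DR-submodular Rewards

In this section $\Omega\subset\mathbb R_+^q$, and rewards are given by a nondecreasing function $g:\mathbb R_+^{nq}\to\mathbb R$. On $\Omega^n$, its values lie in $[0,1]$ and can be queried. The function $g$ is *DR-submodular* if

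$$
g(u+z)-g(u)\ge g(v+z)-g(v)\qquad\text{for all }0\le u\le v\text{ and }z\ge0,
$$

and *IR-supermodular* if the reverse inequality always holds.

The instance satisfies *first-order stochastic dominance* (FOSD) if, for each agent and type, the actions come listed by nondecreasing cost and every downward-closed subset of $\Omega$ has nonincreasing probability along the list.

**Lemma 4.** *Suppose that $g$ is IR-supermodular, FOSD holds, and $R_{\theta,\mathbf a}$ can be evaluated exactly in polynomial time. Then $\lambda_\theta R_{\theta,\mathbf a}-w(\mathbf a)$ can be maximized exactly over $A_\theta$ in polynomial time.*

**Lemma 5.** *Suppose that $g$ is nondecreasing and DR-submodular, and that $0\in\Omega$. Then $\mathcal O_{1-1/e}$ has a randomized implementation that always returns a tuple in $A_\theta$ and satisfies (2) with probability at least $1-\beta$. Its time is as in Definition 1, and also polynomial in $\log(1/\beta)$.*

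Exact evaluation is a standing assumption of CMG, and $0\in\Omega$ is part of their Assumption 3. The two lemmas give their Corollaries 3 and 4.

**Corollary 1.** *Under the assumptions of Lemma 4, one can compute a DSIC menu whose utility is within $\rho$ of the supremum over DSIC menus, in time polynomial in $|I|$ and $1/\rho$.*

**Corollary 2.** *Under the assumptions of Lemma 5, one can compute a DSIC menu that, with probability at least $1-\beta$, has utility at least $(1-1/e)R_\Gamma-P_\Gamma-\rho$ for every DSIC menu $\Gamma$. The time is polynomial in $|I|$, $1/\rho$ and $\log(1/\beta)$.*

The proofs are in Appendix C.

**Remark 2 (Non-Bayesian instances).** With a single type, let $w_{i,a}$ be the least expected payment that induces $a$, found by linear programming. The best contract recommending $\mathbf a$ has utility $R_{\mathbf a}-w(\mathbf a)$. Under its assumptions, Lemma 4 therefore gives an optimal contract (CMG, Theorem 4).

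Likewise, Lemma 5 gives the guarantee of Corollary 2 with a single contract (CMG, Theorem 6). To bound the prices, first delete the actions with $w_{i,a}>1$; the proof of Lemma 5 works for any nonempty action sets. Nothing is lost, since a tuple using a deleted action has $(1-1/e)R_{\mathbf a}-w(\mathbf a)<0$, while the best responses to zero payments remain and have price zero.

## A Proofs Omitted from Section 3

**Proof of Lemma 1.** We may assume $P_\Gamma<\infty$. Let $\Gamma^\circ$ be the following menu. Whatever the reports, it draws $j=(\theta,i,a)\in J$ uniformly, and offers $p^j$ to agent $i$ and zero to the others. It recommends best responses of the reported types, choosing $a$ for agent $i$ whenever $a$ is one. Its payments ignore the reports, so it is DSIC, and $P_{\Gamma^\circ}\le B$.

Condition (1) is linear in the menu, so it holds for the mixture $\Gamma'=(1-\delta)\Gamma+\delta\Gamma^\circ$. For $\theta\in T$, let $t_\theta$ be the law of the recommendations of $\Gamma'$ on report $\theta$. On the same report, put

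$$
\xi_{\theta,i,a}=\Pr[a_i=a],\qquad y_{\theta,i,a}=\mathbb E\big[p_i\,\mathbf 1\{a_i=a\}\big].
$$

(An infinite entry of $y$ has coefficient zero in $P$ and throughout (3), since otherwise (1) would force $P_\Gamma=\infty$. We replace any such entry by zero.)

Then $x(t)=\xi$, and the component $\Gamma^\circ$ ensures $\xi_j\ge\delta/D$. The left sides of (1) and (3) are equal. The right side of (1) is at least that of (3): split the expectation according to $a_i$ and use $\mathbb E\max\ge\max\mathbb E$. Hence $(\xi,y)\in Q$. Finally, since $\alpha R_\Gamma-P_\Gamma\le1$,

$$
\alpha R(t)-P(y)\ge(1-\delta)(\alpha R_\Gamma-P_\Gamma)-\delta B\ge\alpha R_\Gamma-P_\Gamma-\epsilon.\qquad\blacksquare
$$

**Proof of Lemma 2.** On report $\theta\in T$, draw $\mathbf a\sim t_\theta$, recommend $a_i$ to agent $i$, and offer the scheme $y_{\theta,i,a_i}/\xi_{\theta,i,a_i}$. Agent $i$ then faces the lottery $L_{\theta,i}$ that gives $y_{\theta,i,a}/\xi_{\theta,i,a}$ with probability $\xi_{\theta,i,a}$. The principal's utility is $R(t)-P(y)$.

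In (3) with $\theta'=\theta$, each term on the left is at most its counterpart on the right. So equality holds term by term, and every recommendation is a best response. For general $\theta'$, inequality (3) now says that type $\theta_i$ weakly prefers $L_{\theta,i}$ to $L_{\theta',i}$.

For the other reports we use the standard taxation principle. On report $\theta\notin T$, give each agent $i$ an independent draw from the lottery that type $\theta_i$ likes best in

$$
\{L_{\theta',i}:\theta'\in T,\ \theta'_{-i}=\theta_{-i}\},
$$

or the zero scheme if this set is empty, and recommend a best response.

The displayed set does not depend on the report of agent $i$. If it is empty, every report yields the zero scheme. Otherwise every report yields a member of the set, and the truthful report yields a best member. Hence the menu is DSIC. $\blacksquare$

**Proof of Lemma 3.** Treat the pairs $(\theta,i)$ one at a time. While the $i$-th marginal of $t_\theta$ differs from its target, choose an action $a$ with a surplus, an action $b$ with a deficit, and a tuple $\mathbf a$ in the support of $t_\theta$ with $a_i=a$. Move mass from $\mathbf a$ to $(b,\mathbf a_{-i})$ until the surplus, the deficit, or the mass of $\mathbf a$ is exhausted. No other agent's marginal changes.

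Over all pairs, the mass moved equals the total surplus, which is at most $\|x(t)-\xi\|_1$. Each unit moved loses at most $1$, because $\lambda_\theta R_{\theta,\mathbf a}\in[0,1]$.

For a fixed pair, at most $\ell$ moves exhaust a surplus or a deficit, and only these can enlarge the support, each by one tuple. Every other move empties a tuple that was present when the pair was started, and that tuple is not refilled during this pair. So there are polynomially many moves. They use only additions, subtractions and comparisons, so a common denominator of the input serves throughout. $\blacksquare$

## B Proof of Theorem 1

**The guarantee.** Fix a DSIC menu $\Gamma$, and take $(\xi^*,y^*)$ and $t^*$ from Lemma 1. In round $k$, average (2) over $\mathbf b\sim t^*_\theta$ and sum over $\theta\in T$. This gives

$$
R(t^k)-\langle w^k,x(t^k)\rangle\ge\alpha R(t^*)-\langle w^k,\xi^*\rangle-\epsilon.
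$$

Step 2(b) gives

$$
\langle w^k,\xi^k\rangle-P(y^k)\ge\langle w^k,\xi^*\rangle-P(y^*).
$$

Adding the two inequalities and using Lemma 1, we obtain

$$
R(t^k)-P(y^k)\ge\alpha R_\Gamma-P_\Gamma-2\epsilon+\langle w^k,d^k\rangle.\tag{4}
$$

Let $\bar d=x(\bar t)-\bar\xi$, so that $w^{K+1}=\eta K\bar d=\bar d/\eta$. Since $d^k\in[-1,1]^J$,

$$
\|w^{k+1}\|_2^2-\|w^k\|_2^2\le2\eta\langle w^k,d^k\rangle+\eta^2D.
$$

Sum over $k$ and divide by $2\eta K=2/\eta$. Then apply $z^2/(2\eta)\ge|z|-\eta/2$ to each coordinate of $\bar d$:

$$
\frac1K\sum_{k=1}^K\langle w^k,d^k\rangle\ge\frac{\|\bar d\|_2^2}{2\eta}-\frac{\eta D}{2}\ge\|\bar d\|_1-\eta D=\|\bar d\|_1-\epsilon.\tag{5}
$$

By convexity $(\bar\xi,\bar y)\in Q$, so Lemmas 2 and 3 apply and the output is DSIC. By Lemma 3, the average of (4), and (5), its utility is

$$
R(t')-P(\bar y)\ge R(\bar t)-P(\bar y)-\|\bar d\|_1\ge\alpha R_\Gamma-P_\Gamma-3\epsilon\ge\alpha R_\Gamma-P_\Gamma-\rho.
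$$

**The running time.** There are $K=D^2\lceil3/\rho\rceil^2$ rounds, and $\|w^k\|_\infty\le\eta K=D/\epsilon$ throughout.

To implement step 2(b), replace each maximum in (3) by a variable bounded below by its $\ell$ arguments. These variables are nonnegative, because some action costs zero. The result is a polynomial-size linear program in nonnegative variables. It is feasible by Lemma 1 applied to a menu that pays nothing. Its objective is bounded above because $\xi\in[0,1]^J$ and $P\ge0$.

Such a program has an optimal vertex that can be found in polynomial time, and the encoding length of a vertex is polynomial in that of the constraints alone [Schrijver, 1986]. The constraints are the same in every round. Hence all prices and averages have polynomial encoding length, and every step takes time polynomial in $|I|$ and $1/\rho$. $\blacksquare$

## C Proofs Omitted from Section 5

**Proof of Lemma 4.** We use two classical facts about functions on a finite product of chains.

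- A function with increasing differences in every pair of coordinates is supermodular [Topkis, 1978].
- A supermodular function can be maximized with an evaluation oracle in time polynomial in the total length of the chains. This is submodular minimization over the ring family of sets $\{(i,b):b\le a_i\}$ [Schrijver, 2000].

Order each $A_{i,\theta_i}$ as in the FOSD condition. Since $w$ is additive, it suffices to show that $R_{\theta,\mathbf a}$ has increasing differences. Raising an action weakly raises the expectation of any nondecreasing function of its outcome, because the sublevel sets of such a function are downward closed.

Let $X,X'$ be the outcomes of a lower and a higher action of one agent, and let $Y,Y'$ be the same for a second agent. Fix all other actions. Let $h(u,v)$ be the expected reward when these two agents have outcomes $u$ and $v$.

For $u\le u'$, IR-supermodularity makes $h(u',v)-h(u,v)$ nondecreasing in $v$. FOSD for the second agent then shows that $\varphi(u)=\mathbb E\,h(u,Y')-\mathbb E\,h(u,Y)$ is nondecreasing. FOSD for the first agent gives $\mathbb E\,\varphi(X')\ge\mathbb E\,\varphi(X)$, which is the required inequality. $\blacksquare$

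**Proof of Lemma 5.** Fix $\theta$. For $\mathbf a\in A_\theta$ and $s\in[0,1]$, let $Z$ be a random outcome tuple under $\mathbf a$ in which each agent's outcome is independently kept with probability $s$ and otherwise replaced by $0$. Define

$$
G_{\mathbf a}(s)=\lambda_\theta\,\mathbb E\,g(Z),\qquad\Phi(\mathbf a)=\int_0^1e^{s-1}\,\frac{G_{\mathbf a}(s)-\lambda_\theta g(0)}{s}\,ds-w(\mathbf a).
$$

Some outcome is kept with probability at most $ns$, so the integral lies in $[0,n]$. Let $\Delta_{i,b}=\Phi(b,\mathbf a_{-i})-\Phi(\mathbf a)$ for $b\in A_{i,\theta_i}$.

*Local optima satisfy (2).* Let $Z_{-i}$ be $Z$ with block $i$ set to zero. Let $Y_{i,b}$ be independent vectors with block $i$ drawn from $F_{i,\theta_i,b}$ and all other blocks zero. Put

$$
M_{i,b}(s)=\lambda_\theta\,\mathbb E\big[g(Z_{-i}+Y_{i,b})-g(Z_{-i})\big].
$$

The expectation of $g(Z)$ is affine in each agent's probability of being kept. Therefore

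$$
G_{(b,\mathbf a_{-i})}(s)-G_{\mathbf a}(s)=s\big(M_{i,b}(s)-M_{i,a_i}(s)\big),\qquad G'_{\mathbf a}(s)=\sum_iM_{i,a_i}(s).\tag{6}
$$

Fix $\mathbf b\in A_\theta$ and add the vectors $Y_{i,b_i}$ to $Z$ one at a time. The $i$-th is added to a vector that is at least $Z_{-i}$. DR-submodularity and then monotonicity give

$$
\sum_iM_{i,b_i}(s)\ge\lambda_\theta\,\mathbb E\Big[g\Big(Z+\sum_iY_{i,b_i}\Big)-g(Z)\Big]\ge\lambda_\theta R_{\theta,\mathbf b}-G_{\mathbf a}(s).
$$

Combining this with (6), we get

$$
\begin{aligned}
\sum_i\Delta_{i,b_i}&\ge\int_0^1e^{s-1}\big(\lambda_\theta R_{\theta,\mathbf b}-G_{\mathbf a}(s)-G'_{\mathbf a}(s)\big)\,ds-w(\mathbf b)+w(\mathbf a)\\
&=\big[(1-1/e)\lambda_\theta R_{\theta,\mathbf b}-w(\mathbf b)\big]-\big[\lambda_\theta R_{\theta,\mathbf a}-w(\mathbf a)\big]+\lambda_\theta g(0)/e.
\end{aligned}
$$

Since $g(0)\ge0$, the tuple $\mathbf a$ satisfies (2) with $\alpha=1-1/e$ whenever all $\Delta_{i,b}\le\epsilon/n$.

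*Finding a local optimum.* By (6), each $\Delta_{i,b}$ is a known price difference plus the mean of a random variable in $[-1,1]$. This variable can be sampled by drawing $s$ uniformly and querying $g$ twice; polynomially many bits of precision suffice. By Hoeffding's inequality, $O(n^2\epsilon^{-2}\log(2/\beta'))$ samples estimate $\Delta_{i,b}$ within $\epsilon/(4n)$, except with probability $\beta'$.

Start at any tuple and estimate every $\Delta_{i,b}$. If some estimate exceeds $\epsilon/(2n)$, make that change and repeat; otherwise stop. When all estimates are accurate, each change raises $\Phi$ by more than $\epsilon/(4n)$. The search then stops within $4n^2(1+2\|w\|_\infty)/\epsilon$ changes, at a tuple with all $\Delta_{i,b}\le\epsilon/n$. We allow no more than this many changes in any case, and take $\beta'$ to be $\beta$ divided by the maximum number of estimates. $\blacksquare$

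**Proof of Corollaries 1 and 2.** Apply Theorem 1 with the oracle of Lemma 4 or Lemma 5. In the second case, give each of the $K|T|$ calls failure probability $\beta/(K|T|)$. With probability at least $1-\beta$, all calls satisfy (2), and the guarantee follows. The output is DSIC whether or not a call fails, since $(\bar\xi,\bar y)$ always lies in $Q$. $\blacksquare$
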